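# A SHORT PROOF OF THE BRUNK–EWING–UTZ THEOREM ON MINIMIZING MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the main theorem of Brunk, Ewing and Utz [7, Theorem 4.2], and of the representation and uniqueness theorems which accompany it [7, Theorems 4.3 and 5.1].

Let $\mu$ be a finite measure on $R_n$ and $\alpha$ an integrable function with values in a closed interval $I$. Consider the measurable functions $\theta$, with values in $I$, which are nondecreasing in each variable. The theorem asserts that a single one of them, $\Theta$, minimizes

$$\int \{T(\alpha)-T(\theta)-(\alpha-\theta)T'(\theta)\}\,d\mu \tag{1.1}$$

for every convex function $T$. For example, $T(z)=z^2$ gives the least squares problem. With $I=[0,1]$, the choice $T(z)=z\log z+(1-z)\log(1-z)$ gives maximum likelihood estimation of monotone probabilities from observed frequencies $\alpha$. The existence theorems of [7, § 3], which concern other integrands and also a narrower class of functions, are not treated here.

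Earlier proofs are of two kinds. Those of the first kind establish a Hahn decomposition into an upper and a lower set at each level, arrange these decompositions in a nested family, and read off $\Theta$ from that family. This is the method of [7], carried over to $\sigma$-lattices in [4], [10] and [8]. Its recent form, in terms of extremal problems for sets, is found in [11] for finite sets and in [1] in general. Those of the second kind project $\alpha$ on a closed convex cone in $L_2$, and derive orthogonality relations from which the case of general $T$ follows. They need a further argument when $\alpha$ is merely integrable; see [5], [6], [3].

The proof below uses no decomposition theorem, no nesting and no projection. At each rational level we take any set which is *nearly* extremal, imposing no relation among the sets so chosen, and we write $\Theta$ down as a lower limit of two-valued functions. One inequality, (2.3), shows that every level set of $\Theta$ is exactly extremal, and the same inequality yields uniqueness. The only tools are monotone convergence and Tonelli's Theorem.

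Several ingredients are borrowed. For one signed measure, a limit of nearly extremal sets with summable errors gives a known proof of the Hahn decomposition [12], [14, Theorem 2.1]. A similar argument minimizes one integral over a lattice of functions in [13]. Inequality (2.3) is the familiar comparison argument for parametric submodular problems [15], [2, § 8.2], with the errors retained. The reduction of (1.1) to levels in § 4 goes back to [7]; we use its nonnegative form [9], as do [11] and [1]. Our proof of the representation theorem follows [7]. The step which we have not met elsewhere is to let the level vary as the error decreases, so that one passage to the limit settles all levels together.

**2. Formulation and two lemmas.** Let $\mu$ be a finite complete measure on a $\sigma$-field of subsets of $R_n$. Inequalities between points are understood coordinatewise. An *upper layer* is a measurable set $U$ such that $t\in U$ and $t\leqq t'$ imply $t'\in U$. Its complement $\tilde U$ is a *lower layer*. The letters $U,V,W$ always denote upper layers and $L$ a lower layer, and $AB$ denotes the intersection of $A$ and $B$. Countable unions and intersections of upper layers are upper layers.

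Let $I=[a,b]$ and $I_0=(a,b)$, where $-\infty\leqq a<b\leqq\infty$. Let $\alpha$ be integrable with values in $I$; after a change on a null set it is everywhere finite. Let $M$ be the class of measurable functions with values in $I$ which are nondecreasing in each variable. For $\theta\in M$ the set $[\theta>x]=\{t:\theta(t)>x\}$ is an upper layer.

For real $x$ put

$$\nu_x(A)=\int_A(\alpha-x)\,d\mu,\qquad \Phi(x)=\sup_U\nu_x(U),\qquad d_x(U)=\Phi(x)-\nu_x(U). \tag{2.1}$$

We call the finite nonnegative number $d_x(U)$ the *defect* of $U$ at level $x$. A change of $h$ in $x$ changes each $\nu_x(A)$, and therefore $\Phi(x)$, by at most $|h|\mu(R_n)$. Since $\nu_x$ is countably additive, it follows that

$$d_{x_j}(U_j)\to d_x(U)\quad\text{if } x_j\to x \text{ and } U_j \text{ increases or decreases to } U. \tag{2.2}$$

LEMMA 2.1. *If $x\leqq y$, then*

$$d_y(UV)+(y-x)\,\mu(V-U)\leqq d_x(U)+d_y(V). \tag{2.3}$$

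*Proof.* We have $d_y(UV)-d_y(V)=\nu_y(V-U)$, and

$$\nu_y(V-U)+(y-x)\mu(V-U)=\nu_x(V-U)=\nu_x(U\cup V)-\nu_x(U)\leqq d_x(U).$$

LEMMA 2.2. *If $x_1,x_2,\cdots$ have a finite supremum $y$, then*

$$d_y\Big(\bigcap_j U_j\Big)\leqq\sum_j d_{x_j}(U_j).$$

*Proof.* By (2.3) and induction, the defect of $U_1U_2\cdots U_q$ at level $\max(x_1,\cdots,x_q)$ is at most the sum on the right. Let $q\to\infty$ and use (2.2).

**3. Existence theorem.** Let $x_1,x_2,\cdots$ enumerate the rationals in $I_0$. For each $k$ choose any upper layer $U_k$ with $d_{x_k}(U_k)\leqq 2^{-k}$, and define

$$\theta_k(t)=\begin{cases} b, & t\in U_k,\\ x_k, & t\notin U_k,\end{cases}\qquad\qquad \Theta(t)=\liminf_{k\to\infty}\theta_k(t). \tag{3.1}$$

Each $\theta_k$ is in $M$, and hence so is $\Theta$.

THEOREM 3.1. EXISTENCE THEOREM. *For every real $x$,*

$$d_x[\Theta>x]=0. \tag{3.2}$$

*Proof.* If $x<a$, then $[\Theta>x]=R_n$ and $\alpha-x>0$. If $x\geqq b$, then $[\Theta>x]$ is void and $\alpha-x\leqq0$. In these cases (3.2) is clear.

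Let $a\leqq x<b$. For integers $m$ so large that $y_m=x+1/m<b$, put

$$W_m=[\theta_k\geqq y_m\text{ for all }k\geqq m]=\bigcap\{U_k:\ k\geqq m,\ x_k<y_m\}.$$

By the definition of a lower limit, $W_m$ increases to $[\Theta>x]$. The levels $x_k$ occurring in the intersection include all but finitely many rationals of $(a,y_m)$, so their supremum is $y_m$. Lemma 2.2 gives $d_{y_m}(W_m)\leqq 2^{1-m}$, and (3.2) follows from (2.2).

**4. Minimization and representation.** Let $T$ be a finite convex function on $I_0$ and $T'$ its left derivative. Let $dT'$ be the $\sigma$-finite measure on $I_0$ which assigns to $[u,v)$ the mass $T'(v)-T'(u)$. Put

$$F(u,v)=T(u)-T(v)-(u-v)T'(v),\qquad u,v\in I_0. \tag{4.1}$$

As in [7], extend $F$ to the endpoints of $I$ by taking limits, first in $u$ and then in $v$. At the two remaining corners we set $F(a,a)=F(b,b)=0$. The integral (1.1) is then

$$J[\theta]=\int F(\alpha,\theta)\,d\mu,\qquad\theta\in M.$$

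LEMMA 4.1. *If $u,v\in I$ and $u$ is finite, then*

$$F(u,v)=\int_{I_0}\{(u-z)^+-(u-z)1_{v>z}\}\,dT'(z), \tag{4.2}$$

*and the integrand is nonnegative.*

*Proof.* The integrand equals $|u-z|$ for $\min(u,v)\leqq z<\max(u,v)$, and vanishes elsewhere. For $u,v\in I_0$ we have

$$F(u,v)=\int_v^u\{T'(s)-T'(v)\}\,ds.$$

Expressing $T'(s)-T'(v)$ as an integral with respect to $dT'$ and changing the order of integration gives (4.2). The integrand of (4.2) does not decrease when either of $u,v$ moves away from the other, so monotone convergence extends the formula to the endpoints. When $u=v$ both members vanish.

THEOREM 4.1. MINIMUM THEOREM. *For every convex $T$ and every $\theta\in M$,*

$$J[\theta]=J[\Theta]+\int_{I_0}d_z[\theta>z]\,dT'(z). \tag{4.3}$$

*Hence the function $\Theta$, which does not depend on $T$, minimizes $J$ in $M$. If $T(\alpha)$ is integrable, $T$ being defined at the endpoints by its limits, then $J[\Theta]<\infty$.*

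*Proof.* Put $g(z)=\int(\alpha-z)^+d\mu-\Phi(z)$, a continuous nonnegative function which does not involve $\theta$. By Lemma 4.1 and Tonelli's Theorem,

$$J[\theta]=\int_{I_0}\Big\{\int(\alpha-z)^+d\mu-\nu_z[\theta>z]\Big\}dT'(z)=\int_{I_0}g(z)\,dT'(z)+\int_{I_0}d_z[\theta>z]\,dT'(z).$$

For $\theta=\Theta$ the last term vanishes by (3.2), and this proves (4.3). If $T(\alpha)$ is integrable, (4.1) shows that $J$ is finite for any constant function with value in $I_0$; hence the minimum is finite.

In particular, when $T(\alpha)$ is integrable, $\Theta$ belongs to the subclass of $M$ on which $J$ is finite and minimizes $J$ there. This is Theorem 4.2 of [7].

Write $P_x=[\Theta>x]$, and let $\bar\alpha(A)=\int_A\alpha\,d\mu/\mu(A)$ when $\mu(A)>0$. In the inner extrema below, only layers with $\mu(UL)>0$ are admitted. An *upper* (*lower*) *neighborhood* of $t_0$ consists of those points of an open ball about $t_0$ all of whose coordinates are greater (less) than those of $t_0$.

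THEOREM 4.2. REPRESENTATION THEOREM. *Let $c=\Theta(t_0)$. Suppose that $\mu(U\tilde P_x)>0$ whenever $x>c$ and $t_0\in U$, and that $\mu(P_xL)>0$ whenever $x<c$ and $t_0\in L$. Then*

$$\begin{aligned}\Theta(t_0)&=\sup_{U\ni t_0}\inf_{L\ni t_0}\bar\alpha(UL)=\sup_{U\ni t_0}\inf_{L}\bar\alpha(UL)\\ &=\inf_{L\ni t_0}\sup_{U\ni t_0}\bar\alpha(UL)=\inf_{L\ni t_0}\sup_{U}\bar\alpha(UL).\end{aligned}\tag{4.4}$$

*The hypothesis holds if $t_0$ is a mass point of $\mu$. It also holds if $\Theta$ is continuous at $t_0$ and no upper or lower neighborhood of $t_0$ is a null set.*

*Proof.* By (3.2), $P_x$ maximizes $\nu_x$ among upper layers. Comparing it with $P_x\cup U$ and with $P_x\tilde L$, we find that

$$\nu_x(U\tilde P_x)\leqq0\leqq\nu_x(P_xL). \tag{4.5}$$

Thus $\bar\alpha(U\tilde P_x)\leqq x$ and $\bar\alpha(P_xL)\geqq x$ whenever these means are defined. Now $t_0\in P_x$ for $x<c$, and $t_0\in\tilde P_x$ for $x>c$. Therefore

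$$c\leqq\sup_{U\ni t_0}\inf_{L}\bar\alpha(UL)\leqq\sup_{U\ni t_0}\inf_{L\ni t_0}\bar\alpha(UL)\leqq c,$$

$$c\leqq\inf_{L\ni t_0}\sup_{U\ni t_0}\bar\alpha(UL)\leqq\inf_{L\ni t_0}\sup_{U}\bar\alpha(UL)\leqq c.$$

In each line the first inequality is obtained by taking $U=P_x$ with any $x<c$, and the last by taking $L=\tilde P_x$ with any $x>c$. The hypothesis ensures that these choices are admitted in the inner extrema.

The sets named in the hypothesis all contain $t_0$, which disposes of mass points. If $\Theta$ is continuous at $t_0$, each contains an upper or a lower neighborhood of $t_0$. Since $\mu$ is complete, none of them can be null unless such a neighborhood is null.

**5. Uniqueness theorem.** Lemma 2.1 also shows that the level sets of two minimizing functions are nested up to null sets, which leads to the following result.

THEOREM 5.1. *If $T$ is strictly convex, $\theta\in M$, and $J[\theta]=J[\Theta]<\infty$, then $\theta=\Theta$ almost everywhere.*

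*Proof.* The measure $dT'$ is positive on every open subinterval of $I_0$. By (4.3) there is therefore a countable set $D$, dense in $I_0$, such that $d_z[\theta>z]=0$ for $z\in D$.

Let $x<y$ be in $D$. Apply (2.3) to $U=[\theta>x]$, $V=[\Theta>y]$, and then with $\theta$ and $\Theta$ interchanged. The right member is zero both times, so that

$$\mu[\theta\leqq x,\ \Theta>y]=\mu[\Theta\leqq x,\ \theta>y]=0.$$

These countably many null sets cover $[\theta\neq\Theta]$, and the proof is complete.

It remains to identify $\Theta$ with the function $\Theta^*$ constructed in [7], although none of the proofs above depends on this. The sets $P_x^*=[\Theta^*>x]$ are chosen there so as to satisfy (4.5); see [7, (4.6) and (4.9)]. Consequently, for every $U$,

$$\nu_x(P_x^*)-\nu_x(U)=\nu_x(P_x^*-U)-\nu_x(U-P_x^*)\geqq0,$$

so that $\Theta^*$ satisfies (3.2). The second paragraph of the last proof, with $D$ the set of all rationals, shows that $\Theta^*=\Theta$ almost everywhere. The proof of Theorem 4.2 uses only (3.2), and so applies pointwise to $\Theta^*$ as well.
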